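\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cX{{\mathcal X}}
\def\cT{{\mathcal T}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cR{{\mathcal R}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact exponents of blirp \emph{computational gaps} via iterated local entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study the cost of optimizing a \emph{bilinearly indexed random process} (blirp) beyond its algorithmic threshold. Algorithms have unlimited computing power but see the $m\times n$ Gaussian matrix only through matrix-vector products. The stationarized large deviation functional of \cite{Sto25} places a \emph{local entropy} (LE) sum over reference configurations between two levels of lifting. We place one between every two levels and prove that the resulting functional bounds the success probability of every such algorithm, for arbitrary sets. For binary perceptrons with any Lipschitz activation and any density, it is the \emph{exact} exponent of the optimal success probability. This holds for each fixed number of rounds and for any $o(n)$ growing number of rounds. For vector balancing with $m\ll n$ we find the exponent in closed form and show that restarted greedy descent attains it on typical instances. In that model the threshold is the point where the first moment LE stops being monotone, and the exponent is the amount by which the local minimum of the LE has dropped since then.

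\vspace*{0.15in} \noindent {\bf Index Terms: Random processes; large deviations; local entropy; computational gaps; binary perceptrons}.

\section{Introduction}
\label{sec:intro}

Comparisons of bilinear Gaussian processes with linear ones, starting with Gordon's \cite{Gordon85}, are a basic tool for locating the optima of random optimization problems. For the binary perceptron this static question now has a rigorous answer \cite{OAI26,CM26}. Efficient algorithms are believed to stop well short of the optimum, and the range between the two is called a \emph{computational gap}. One explanation of such gaps is the overlap gap property \cite{GKPX22,HS25}. Another is the \emph{local entropy} (LE), which counts the solutions around a well chosen reference configuration. According to \cite{Bald15,Bald16,BAKZ24}, search becomes hard when the LE is no longer monotone in the distance from the reference. Stojnic \cite{Sto25} built a stationarized large deviation interpolation in order to compute LEs, under an overlap concentration hypothesis, and later conjectured that related lifted functionals give algorithmic thresholds \cite{Sto26}.

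Much is now known about \emph{where} a gap begins. Huang, Sellke, and Sun \cite{HSS26} determined the threshold of Lipschitz algorithms for perceptron models. Thresholds for regular algorithms and for query algorithms are studied in \cite{Reg26,Query26}, and the online threshold in \cite{JL26}. These are the results closest to ours. Here we ask \emph{how hard} the problem is inside the gap, and whether the LE measures that hardness. We consider all algorithms that access the matrix through matrix-vector products, with no stability assumption. Gradient methods and approximate message passing are examples. We obtain three results.

\textbf{\emph{(i)}} For arbitrary sets, the success probability is bounded by a decoupled functional of the type introduced in \cite{Sto25}, with the LE step iterated (Theorem \ref{thm:upper}).

\textbf{\emph{(ii)}} For binary perceptrons this bound is exact on the exponential scale (Theorem \ref{thm:exact}). The $r$-th level of the functional describes the best algorithm with $r$ rounds, and the stationarity equations supply that algorithm. No concentration hypothesis is needed.

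\textbf{\emph{(iii)}} Consider signing $n$ standard Gaussian vectors in $\mR^m$ so that their sum has length at most $m\sqrt{\theta/(2\log(n/m))}$, where $m\ll n$. This is Euclidean vector balancing \cite{TMR20,BRVV25}, or the negative Hopfield model at low load. For $\theta>1$ one run of a polynomial time algorithm suffices. For every $\theta\in(0,1)$ the number of runs that is necessary and sufficient on a typical instance is $e^{(I(\theta)+o(1))m}$, where
\begin{equation}\label{eq:I}
I(\theta)\triangleq\frac12\log\frac{1}{1-\sqrt{1-\theta}}-\frac12\sqrt{1-\theta}
\end{equation}
(Theorem \ref{thm:balance}). Both the threshold and $I(\theta)$ can be read off the first moment LE (Corollary \ref{cor:LE}).

Several ingredients are borrowed. Conditioning on adaptive queries follows \cite{Bolt14,SER18}. The control view of lifted functionals comes from \cite{AC15}, and the passage from their optimality conditions to algorithms with orthogonal increments from \cite{AMS21,MZ24}. Section \ref{sec:balance} uses a multiscale reduction in the manner of \cite{KR98}, the combination of second moments and concentration from \cite{Frieze90}, and a comparison of forward and reversed paths in the spirit of \cite{Crooks99}.

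Section \ref{sec:one} treats a single round and Section \ref{sec:r} treats $r$ rounds. Section \ref{sec:stat} proves exactness through stationarization. Section \ref{sec:balance} is devoted to vector balancing.

\section{Decoupling -- a single round}
\label{sec:one}

Let $G\in\mR^{m\times n}$ have independent standard normal entries, let $\cX$ be a compact subset of the unit sphere of $\mR^n$, and let $\cT\subset\mR^m$ be closed. The task is to find $x\in\cX$ with $Gx\in\cT$. The blirps of \cite{Sto25} correspond to $\cT=\{z: s\log\sum_{y\in\mathcal Y}e^{\beta y^Tz}\geq\ell\}$, with either sign of $s$.

In its $j$-th round, an \emph{$r$-round algorithm} chooses $v_j\in\mR^n$ and receives $Gv_j$, and then chooses $u_j\in\mR^m$ and receives $G^Tu_j$. After $r$ rounds it outputs $x\in\cX$. All choices are arbitrary measurable functions of earlier answers and of private randomness. We take $1\leq r<\min(m,n)$.

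By the Gram--Schmidt procedure we may assume that the $v_j$ are orthonormal and that the $u_j$ are orthonormal. (A redundant query is replaced by any new direction.) Add a further orthonormal vector $v_{r+1}$ so that $x=\sum_{j\leq r+1}\hat c_jv_j$ with $\hat c_{r+1}\geq0$. Set
\begin{equation*}
g_j^\circ=\Big(I_m-\sum_{i<j}u_iu_i^T\Big)Gv_j,\qquad h_j^\circ=\Big(I_n-\sum_{i\leq j}v_iv_i^T\Big)G^Tu_j,\qquad \hat d_j=x^Th_j^\circ .
\end{equation*}
Since $u_j^TGv_i=v_i^Th_j^\circ$ for $i>j$,
\begin{equation}\label{eq:dec}
Gx=\sum_{j=1}^{r+1}\hat c_jg_j^\circ+\sum_{j=1}^r\hat d_ju_j .
\end{equation}
We complete the answers with new independent standard normals $\gamma_{ij},\gamma'_{ij}$, called \emph{fillers}:
\begin{equation}\label{eq:fill}
g_j=g_j^\circ+\sum_{i<j}\gamma_{ij}u_i,\qquad h_j=h_j^\circ+\sum_{i\leq j}\gamma'_{ij}v_i .
\end{equation}

For a function $\phi$ on a Euclidean space, a standard normal vector $h$, and $\sigma,\mu\geq0$, define
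\begin{equation*}
\cL_\sigma\phi(a)\triangleq\log\mE_he^{\phi(a+\sigma h)},\qquad \cM_\mu\phi(a)\triangleq\sup_w\Big(\phi(a+\mu w)-\frac\mu2\|w\|^2\Big).
\end{equation*}
The first operator is a level of lifting. The second is the zero temperature form of the sum over references in \cite{Sto25}: it couples $x$ to a reference $w$ through $\mu w^Tx$ and selects the best $w$. The following proposition collects what we need about one round.

\begin{proposition}\label{prop:one}
Each vector in the list $g_1,h_1,\dots,g_r,h_r,g_{r+1}$ is standard normal and independent of everything generated before it. Moreover, for all $a$ and $w$,
\begin{equation}\label{eq:one}
\log\mE_h\exp\Big(\phi\big(a+(\mu+\sigma^2)w+\sigma h\big)-\sigma w^Th-\frac{\mu+\sigma^2}{2}\|w\|^2\Big)=\cL_\sigma\phi(a+\mu w)-\frac\mu2\|w\|^2\leq\cM_\mu\cL_\sigma\phi(a).
\end{equation}
\end{proposition}
\begin{proof}
Given the past, the compression of $G$ to the orthogonal complements of the queried directions is a standard Gaussian matrix. This follows by induction, because the next query is fixed by the past and reveals one column ($g_j^\circ$) or one row ($h_j^\circ$) of the compression. The fillers supply the missing directions. The equality in (\ref{eq:one}) is the change of variables $h\mapsto h-\sigma w$.
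\end{proof}

\section{Decoupling -- $r$ rounds}
\label{sec:r}

For $\sigma=(\sigma_0,\dots,\sigma_r)$ and $\mu=(\mu_1,\dots,\mu_r)$ let
\begin{equation*}
\Psi(\phi;\sigma,\mu)\triangleq\big(\cL_{\sigma_0}\cM_{\mu_1}\cL_{\sigma_1}\cdots\cM_{\mu_r}\cL_{\sigma_r}\phi\big)(0).
\end{equation*}
A \emph{schedule} $(q,d)$ consists of $0=q_0\leq q_1\leq\dots\leq q_r<q_{r+1}=1$ and $d\in\mR_+^r$. Write $c_j=\sqrt{q_j-q_{j-1}}$ and $c=(c_1,\dots,c_{r+1})$. For $e,\mu,\nu\in\mR_+^r$ set
\begin{equation*}
\chi_j=1-q_j+\sum_{i=j}^r\nu_i,\qquad \Theta=\sum_{j=1}^r\Big(\frac{d_j^2}{2\chi_j}-e_jd_j-\frac{(\mu_j+e_j^2)q_j}{2}\Big).
\end{equation*}
With $\phi_\cX(a)=\max_{x\in\cX}x^Ta$, our functional is
\begin{equation}\label{eq:psi}
\psi_r(\cX,\cT)\triangleq\sup_{q,d}\ \inf_{e,\mu,\nu,U}\Big(\Psi(\phi_\cX;(0,e),\mu)+\Psi(U;c,\nu)+\Theta\Big).
\end{equation}
Here $U$ ranges over the continuous functions on $\mR^m$ that are nonnegative on $\cT$ and bounded above by a multiple of $1+\|z\|$. Below we fix an algorithm, $R\geq\sqrt m+\sqrt n$, and $0<\delta\leq R$.

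\subsection{Reduction to a fixed schedule}

The norm of a $k\times k'$ standard Gaussian matrix exceeds $\sqrt k+\sqrt{k'}+t$ with probability at most $e^{-t^2/2}$. This applies to the matrices with columns $(g_j)$ and $(h_j)$. By symmetry, the conditional probability that adding the fillers decreases a norm is at most $1/2$. Hence, outside an event of probability $4e^{-(R-\sqrt m-\sqrt n)^2/2}$, the matrices $(g_j^\circ)$ and $(h_j^\circ)$ have norms at most $R$. We call such runs \emph{regular}. They have $\|\hat d\|\leq R$.

Let $\eta=\delta^2/(3R^2)$. For $j\leq r$, round $|\hat c_j|$ down to a multiple $c_j$ of $\eta/\sqrt r$, strictly down unless $\hat c_j=0$. Round $|\hat d_j|$ down to a multiple $d_j$ of $\delta/\sqrt r$. With $q_j=\sum_{i\leq j}c_i^2$ this gives a schedule. A \emph{cell} records this schedule and the signs of the $\hat c_j$ and $\hat d_j$. By a volume count, regular runs occupy at most $(CR/\delta)^{3r}$ cells, where $C$ is an absolute constant.

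Fix a cell. After a deterministic change of the signs of the queries, we have $\hat c_j\geq c_j$ and $\hat d_j\geq d_j$ on this cell for all $j\leq r$. Also $0\leq c_{r+1}^2-\hat c_{r+1}^2\leq2\eta$, so
\begin{equation}\label{eq:round}
\|\hat c-c\|\leq\sqrt{\eta^2+2\eta}\leq\delta/R,\qquad \|\hat d-d\|\leq\delta .
\end{equation}
Let $\mathcal F$ be the event that, for every $j\leq r$,
\begin{equation*}
-\frac{\delta}{\sqrt r}\leq\bar\gamma_j\triangleq\sum_{i>j}c_i\gamma_{ji}\leq0\qquad\mbox{and}\qquad\bar\gamma_j'\triangleq\sum_{i\leq j}(\hat c_i-c_i)\gamma'_{ij}\geq0 .
\end{equation*}
Given the run, these $2r$ variables are independent centered normals with variances at most one. As $\sqrt r\leq R$, the event $\mathcal F$ has conditional probability at least $(\delta/(CR))^r$.

\subsection{Assembling the bound}

Fix $e,\mu,\nu$, and a function $U$ as above that is nonnegative on the $3\delta$-neighborhood $\cT_{3\delta}$ of $\cT$. Put $w_j=\sum_{i\leq j}c_iv_i$ and $y_j=\sum_{i\leq j}(d_i/\chi_i)u_i$, and let
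\begin{equation*}
A=\sum_{j=1}^r\big((\mu_j+e_j^2)w_j+e_jh_j\big),\qquad Y=c_1g_1+\sum_{j=1}^r\big((\nu_j+c_{j+1}^2)y_j+c_{j+1}g_{j+1}\big),
\end{equation*}
\begin{equation*}
\Xi=\phi_\cX(A)-\sum_{j=1}^r\Big(e_jw_j^Th_j+\frac{\mu_j+e_j^2}{2}\|w_j\|^2\Big)+U(Y)-\sum_{j=1}^r\Big(c_{j+1}y_j^Tg_{j+1}+\frac{\nu_j+c_{j+1}^2}{2}\|y_j\|^2\Big).
\end{equation*}
The vector $w_j$ is known before $h_j$, and $y_j$ is known before $g_{j+1}$. Integrating $g_{r+1},h_r,g_r,\dots,g_1$ in this order and using (\ref{eq:one}) each time gives
\begin{equation}\label{eq:super}
\log\mE e^\Xi\leq\Psi(\phi_\cX;(0,e),\mu)+\Psi(U;c,\nu).
\end{equation}

Now suppose that the run is successful, regular, and in our cell, and that $\mathcal F$ holds. Since $\sum_{j\geq i}(\nu_j+c_{j+1}^2)=\chi_i$, we have $Y=\sum_j c_jg_j+\sum_j d_ju_j$. By (\ref{eq:dec}) and (\ref{eq:round}),
\begin{equation*}
\|Y-Gx\|=\Big\|\sum_j(c_j-\hat c_j)g_j^\circ+\sum_j(d_j-\hat d_j+\bar\gamma_j)u_j\Big\|\leq3\delta,
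\end{equation*}
so $U(Y)\geq0$. The last sum in $\Xi$ equals $\sum_j(d_j\bar\gamma_j/\chi_j+d_j^2/(2\chi_j))$, which is at most $\sum_jd_j^2/(2\chi_j)$. For the remaining terms we use
\begin{equation*}
\phi_\cX(A)\geq x^TA,\qquad x^Tw_j\geq q_j=\|w_j\|^2,\qquad (x-w_j)^Th_j=\hat d_j+\bar\gamma_j'\geq d_j .
\end{equation*}
Together these give $\Xi\geq-\Theta$. We have arrived at the following theorem.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $\cX$, $\cT$, $R\geq\sqrt m+\sqrt n$, and $0<\delta\leq R$, the output of every $r$-round algorithm satisfies
\begin{equation*}
\mP(Gx\in\cT)\leq(CR/\delta)^{4r}e^{\psi_r(\cX,\cT_{3\delta})}+4e^{-(R-\sqrt m-\sqrt n)^2/2}.
\end{equation*}
\end{theorem}
\begin{proof}
In each cell, bound $\mP(\Xi\geq-\Theta)$ by Markov's inequality and (\ref{eq:super}), and optimize over $e,\mu,\nu,U$. Then divide by the lower bound on the conditional probability of $\mathcal F$ and sum over the cells.
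\end{proof}

\section{Stationarization}
\label{sec:stat}

From now on $\cX=\{\pm1/\sqrt n\}^n$. In this section $m/n\to\alpha\in(0,\infty)$, the activation $f:\mR\to\mR$ is Lipschitz, and the goal is to reach the level
\begin{equation}\label{eq:level}
\frac1m\sum_{i=1}^mf\big((Gx)_i\big)\geq\ell .
\end{equation}
On sums of functions of single coordinates both operators act coordinatewise. This leads to the scalar quantities
\begin{align}
\cR^x(q,d)&\triangleq\inf_{e,\mu\geq0}\Big(\Psi(|\cdot|;(0,e),\mu)-\sum_j\Big(e_jd_j+\frac{(\mu_j+e_j^2)q_j}{2}\Big)\Big),\label{eq:Rx}\\
\cR^z(q,d,\phi)&\triangleq\inf_{\nu\geq0}\Big(\alpha\Psi(\phi;c,\nu)+\sum_j\frac{d_j^2}{2\chi_j}\Big),\label{eq:Rz}\\
\cR_r(\ell)&\triangleq\sup_{q,d}\Big(\cR^x(q,d)+\inf_{\lambda\geq0}\cR^z\big(q,d,\lambda(f-\ell)\big)\Big),\qquad\cR_\infty(\ell)\triangleq\sup_r\cR_r(\ell).\label{eq:R}
\end{align}
We show that the stationary points of (\ref{eq:Rx}) and (\ref{eq:Rz}) can be run as an algorithm.

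\subsection{$\sigma,\mu$-derivatives}

Let $\phi:\mR\to\mR$ be Lipschitz and let all $\sigma_j>0$. Set $\phi_r^+=\phi$, $\phi_j=\cL_{\sigma_j}\phi_j^+$, and $\phi_{j-1}^+=\cM_{\mu_j}\phi_j$. Neither operator increases Lipschitz constants or sup-norm distances, and each $\phi_j$ is smooth. If $\mu_j>0$ and $\phi_{j-1}^+$ is differentiable at $a$, then any maximizer in $\cM_{\mu_j}\phi_j(a)$ satisfies
\begin{equation}\label{eq:env}
w=\phi_j'(a+\mu_jw)=(\phi_{j-1}^+)'(a).
\end{equation}
The maximizer is therefore unique for almost every $a$. For $\mu_j=0$ we take (\ref{eq:env}) as the definition of $w$.

Start from $A_0=0$. Given $N_0,\dots,N_{j-1}$, let $N_j$ have density $e^{\phi_j^+(A_j+\sigma_jN)-\phi_j(A_j)}$ with respect to the standard normal law. With $\mu_{r+1}=0$, put
\begin{equation*}
\xi_{j+1}=(\phi_j^+)'(A_j+\sigma_jN_j),\qquad A_{j+1}=A_j+\sigma_jN_j+\mu_{j+1}\xi_{j+1},\qquad 0\leq j\leq r .
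\end{equation*}
Write $A=A_{r+1}$ and $\xi=\xi_{r+1}=\phi'(A)$. By (\ref{eq:env}), $\xi_j=\phi_j'(A_j)$ for $1\leq j\leq r$. Differentiation of $\cL_{\sigma_j}\phi_j^+$ and Gaussian integration by parts then give
\begin{equation}\label{eq:mart}
\mE(\xi_{j+1}\mid N_0,\dots,N_{j-1})=\xi_j,\qquad\mE(N_j\mid N_0,\dots,N_{j-1})=\sigma_j\xi_j .
\end{equation}
The logarithms of the densities telescope. The relative entropy of $(N_0,\dots,N_r)$ with respect to the standard normal law is thus
\begin{equation}\label{eq:KL}
\mE\phi(A)-\Psi-\frac12\sum_j\mu_j\mE\xi_j^2 .
\end{equation}
We also have, with one-sided derivatives at $\mu_j=0$,
\begin{equation}\label{eq:der}
\frac{\partial\Psi}{\partial\mu_j}=\frac12\mE\xi_j^2,\qquad\frac{\partial\Psi}{\partial\sigma_j}=\mE\,\xi N_j .
\end{equation}
To see this, follow the difference quotients, which are uniformly bounded. In $\mu_j$, those of $\phi_{j-1}^+$ converge almost everywhere to $w^2/2$, with $w$ from (\ref{eq:env}). In $\sigma_j$, those of $\phi_j$ converge locally uniformly to $\mE(\xi_{j+1}N_j\mid A_j=\cdot\,)$. An operator $\cL$ turns bounded almost everywhere convergence into locally uniform convergence to the tilted average, which is continuous. An operator $\cM$ turns the latter into convergence to the value at the maximizing point, wherever that point is unique. Iterating down to $\phi_0(0)$ and using (\ref{eq:mart}) proves (\ref{eq:der}).

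By the \emph{cost} of random variables generated from a random seed we mean the relative entropy of their conditional law given the seed, with respect to independent standard normals, averaged over the seed.

\begin{proposition}\label{prop:scalar}
Let $0=p_0\leq p_1\leq\dots\leq p_r$ satisfy $\partial\Psi/\partial\mu_j\geq p_j/2$, with equality whenever $\mu_j>0$. Then there are a seed $\omega$, variables $\tilde N_0,\dots,\tilde N_r$, and functions $y_j$ of $(\omega,\tilde N_0,\dots,\tilde N_{j-1})$ such that
\begin{equation*}
A=\sum_{j=0}^r\sigma_j\tilde N_j+\sum_{j=1}^r(\mu_j+\sigma_j^2)y_j,\qquad \mE\,\xi\tilde N_j=\frac{\partial\Psi}{\partial\sigma_j}-\sigma_jp_j,
\end{equation*}
and, for $1\leq i\leq j\leq r$, $\mE y_iy_j=\mE y_i\xi=p_i$ and $\mE y_i\tilde N_j=0$. The cost of $(\tilde N_j)$ is
\begin{equation*}
K=\mE\phi(A)-\Psi-\frac12\sum_{j=1}^r(\mu_j+\sigma_j^2)p_j .
\end{equation*}
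\end{proposition}
\begin{proof}
We slow down the martingale $(\xi_j)$. Put $\xi_0=0$ and let $\omega$ be independent and uniform on $[0,1)$. The map $t\mapsto\mE\xi^2_{\lfloor t+\omega\rfloor}$ is continuous and nondecreasing. It vanishes at $0$, and by (\ref{eq:der}) it is at least $p_j$ at $t=j$. Let $t_j\leq j$ be the first point where it equals $p_j$, and set
\begin{equation*}
y_j=\xi_{\lfloor t_j+\omega\rfloor},\qquad \tilde N_j=N_j-\sigma_jy_j .
\end{equation*}
The moment identities follow from (\ref{eq:mart}) and (\ref{eq:der}). Since $\mE(\xi_j-y_j)^2=\mE\xi_j^2-p_j$, we have $\mu_j\xi_j=\mu_jy_j$, which gives the formula for $A$. The map $N\mapsto\tilde N$ is a triangular shift. It is thus recursively invertible, and it changes (\ref{eq:KL}) by $\frac12\sum_j\mE(\tilde N_j^2-N_j^2)=-\frac12\sum_j\sigma_j^2p_j$.
\end{proof}

\subsection{From stationary points to an algorithm}
\label{sec:alg}

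Fix a schedule for which $\kappa\triangleq-\inf_\lambda\cR^z(q,d,\lambda(f-\ell))$ is finite. Taking $\lambda=0$ shows that $\kappa\geq0$. Fix $\epsilon\in(0,1)$ and $\bar\lambda=(\kappa+2)/(\alpha\epsilon)$.

Comparison with the function $a\mapsto a$ gives $\Psi(|\cdot|;(\sigma_0,e),\mu)\geq\frac12\sum_j(\mu_j+e_j^2)$. As $q_r<1$, the objective in (\ref{eq:Rx}) is coercive, locally uniformly in the schedule, and so $\cR^x$ is continuous. The objective in (\ref{eq:Rz}) is continuous in the schedule, uniformly in $\nu$ and in $\lambda\leq\bar\lambda$. At a loss of $\epsilon$ in each of them we may therefore assume that all $c_j$ and $d_j$ are positive.

\step{The column scheme}

Minimize the objective in (\ref{eq:Rx}) over $\mu\geq0$ and $e_j\geq\epsilon$, with $\sigma_0=\epsilon$ in place of $0$. At a minimizer, Proposition \ref{prop:scalar} applies with $p_j=q_j$. Move $\tilde N_0$ into the seed, which cannot raise the cost. Put $H_j=\tilde N_j$ for $1\leq j\leq r$. With $y_0=0$ and $y_{r+1}=\xi\in\{\pm1\}$, put $V_j=(y_j-y_{j-1})/c_j$. The $V_j$ are orthonormal, $V_j$ is a function of the seed and $H_1,\dots,H_{j-1}$, and
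\begin{equation}\label{eq:col}
\xi=\sum_{j=1}^{r+1}c_jV_j,\qquad\mE V_iH_j=0\quad(i\leq j),\qquad d_j'\triangleq\mE\,\xi H_j\geq d_j .
\end{equation}
The last relation is the optimality condition for $e_j$, and it is an equality unless $e_j=\epsilon$. Whenever $\sigma_j=\epsilon$, (\ref{eq:der}) bounds $|\partial\Psi/\partial\sigma_j|$ by an absolute constant. Consequently
\begin{equation*}
\mE|A|=\mE\,\xi A=\sum_j\big(e_jd_j+(\mu_j+e_j^2)q_j\big)+O(r\epsilon),
\end{equation*}
and the cost $K_x$ of $(H_j)$ satisfies $K_x\leq-\cR^x(q,d)+O(r\epsilon)$.

\step{The row scheme}

A \emph{row scheme} consists of a seed, variables $\Gamma_1,\dots,\Gamma_{r+1}$ of finite cost $K_z$, and orthonormal variables $U_1,\dots,U_r$. Each $U_j$ is a function of the seed and $\Gamma_1,\dots,\Gamma_j$, and $\mE U_j\Gamma_i=0$ for $i>j$. The output of the scheme is
\begin{equation}\label{eq:row}
Z=\sum_{j=1}^{r+1}c_j\Gamma_j+\frac1{\sqrt\alpha}\sum_{j=1}^rd_j'U_j .
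\end{equation}
We claim that, for every Lipschitz $\phi$,
\begin{equation}\label{eq:rowdual}
\sup_{\text{row schemes}}\alpha\big(\mE\phi(Z)-K_z\big)\geq\cR^z(q,d',\phi)\geq\cR^z(q,d,\phi).
\end{equation}
The second inequality is clear. For the first, let $\phi_B(z)=\max(\phi(z),z-B)$ with $B\geq1$. Then $\Psi(\phi_B;c,\nu)\geq\frac12\sum_j\nu_j-B$, so the infimum defining $\cR^z(q,d',\phi_B)$ is attained. At a minimizer, Proposition \ref{prop:scalar} applies with $p_j=\alpha^{-1}\sum_{i\leq j}(d_i'/\chi_i)^2$. Take $\Gamma_{j+1}=\tilde N_j$ and $U_j=\sqrt\alpha\,\chi_j(y_j-y_{j-1})/d_j'$. This is a row scheme with $Z=A$ and
\begin{equation*}
\alpha\big(\mE\phi_B(Z)-K_z\big)=\alpha\Psi(\phi_B;c,\nu)+\sum_j\frac{(d_j')^2}{2\chi_j}\geq\cR^z(q,d',\phi).
\end{equation*}
With constants $C$ independent of $B$, the entropy inequality gives $\mE Z^2\leq C(1+K_z)$, while $\phi_B(z)\leq C(1+|z|)$. Hence $K_z$ and $\mE Z^2$ stay bounded as $B\to\infty$. Since $0\leq\phi_B(z)-\phi(z)\leq C(1+z^2)/B$, (\ref{eq:rowdual}) follows.

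A finite mixture of row schemes is a row scheme, once the label is put into the seed. Both $\mE f(Z)$ and $K_z$ are affine under mixing. Apply (\ref{eq:rowdual}) to $\phi=\lambda(f-\ell)$ and use the minimax theorem on $\lambda\in[0,\bar\lambda]$. This gives one scheme with $\alpha(\lambda(\mE f(Z)-\ell)-K_z)\geq-\kappa-2\epsilon$ for all such $\lambda$. The two endpoints yield
\begin{equation}\label{eq:rowfinal}
\alpha K_z\leq\kappa+2\epsilon,\qquad\mE f(Z)\geq\ell-\epsilon .
\end{equation}

\step{Running the two schemes together}

The algorithm draws an independent seed for every column and every row, and it draws the fillers in (\ref{eq:fill}) itself. In round $j$ it applies $V_j/\sqrt n$ coordinatewise to the column seeds and $h_1,\dots,h_{j-1}$, and orthonormalizes the result to get $v_j$. It obtains $u_j$ in the same way from $U_j/\sqrt m$, the row seeds, and $g_1,\dots,g_j$. Its output $x$ is $\xi/\sqrt n$, applied coordinatewise.

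By Proposition \ref{prop:one}, under $\mP$ all entries of the $g_j$ and $h_j$ are independent standard normals, independent of the seeds. Let $\mathbb Q\ll\mP$ have the product density under which the $n$ columns are independent copies of the column scheme and the $m$ rows are independent copies of the row scheme. The following statements hold in $\mathbb Q$-probability by the law of large numbers. The Gram matrices of the vectors before orthonormalization tend to the identity, so $\hat c\to c$. The orthogonality relations give $\|g_j-g_j^\circ\|+\|h_j-h_j^\circ\|=o(\sqrt n)$, and then $\hat d/\sqrt n\to d'$. By (\ref{eq:dec}), $Gx$ is within $o(\sqrt n)$ of the vector of $m$ copies of (\ref{eq:row}). Finally, $n^{-1}\log(d\mathbb Q/d\mP)\to K_x+\alpha K_z$. Therefore
\begin{equation}\label{eq:lower}
\mP\big(\mbox{level $\ell-2\epsilon$ is reached}\big)\geq e^{-n(K_x+\alpha K_z+o(1))}\geq e^{n(\cR^x(q,d)-\kappa-O(r\epsilon))}.
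\end{equation}

\begin{theorem}\label{thm:exact}
Let $f$ be Lipschitz and $m/n\to\alpha\in(0,\infty)$. Let $P_{n,r}(\ell)$ be the supremum, over all $r$-round algorithms, of the probability of (\ref{eq:level}). For every fixed $r$ and every $\ell$,
\begin{equation*}
\cR_r(\ell+)\leq\liminf_{n\to\infty}\frac{\log P_{n,r}(\ell)}{n}\leq\limsup_{n\to\infty}\frac{\log P_{n,r}(\ell)}{n}\leq\cR_r(\ell-).
\end{equation*}
If $r\to\infty$ and $r=o(n)$, the same holds with $\cR_\infty$. In particular, for all but countably many $\ell$ the limit exists and equals $\cR_r(\ell)$, respectively $\cR_\infty(\ell)$.
\end{theorem}
\begin{proof}
For the lower bounds, apply (\ref{eq:lower}) at any level above $\ell$, let $\epsilon\to0$, and optimize the schedule.

For the upper bounds, fix $\ell'<\ell$. Use Theorem \ref{thm:upper} with $R$ a large multiple of $\sqrt n$ and $\delta$ a small multiple of $\sqrt m$. Then $U(z)=\lambda\sum_i(f(z_i)-\ell')$ is nonnegative on $\cT_{3\delta}$ for every $\lambda\geq0$. Substituting $(\sqrt nd,\sqrt ne,n\mu)$ for $(d,e,\mu)$ in (\ref{eq:psi}) gives $\psi_r\leq n\cR_r(\ell')$, with $m/n$ in place of $\alpha$. The factor $(CR/\delta)^{4r}$ is $e^{o(n)}$.

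It remains to replace $m/n$ by $\alpha$. An algorithm can generate missing rows and columns itself, and ignore extra ones. Changing $m$ and $n$ by $o(n)$ thus changes the level by $o(1)$, as long as the largest matrix involved has norm $O(\sqrt n)$. The latter fails with a probability of arbitrarily large exponential rate. So we may assume $m/n\geq\alpha$, and also $m/n\to\alpha$. Now $\Psi(\lambda(f-\ell');c,\nu)$ matters in the infimum over $\lambda$ and $\nu$ only where it is negative, because $\lambda=0$ already gives the value $0$. Hence $\cR_r(\ell')$ is nonincreasing in $\alpha$, which completes the bound. The last assertion holds since $\cR_r$ and $\cR_\infty$ are nonincreasing in $\ell$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\ell_a=\sup\{\ell:\cR_\infty(\ell)=0\}$. Every level below $\ell_a$ is reached with probability tending to one in a bounded number of rounds. If $\ell>\ell_a$, then $\cR_\infty(\ell-)<0$. In that case, for $b<-\cR_\infty(\ell-)$ and $r=o(n)$, any $e^{bn}$ algorithms with $r$ rounds, chosen independently of $G$, all fail with probability tending to one.
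\end{corollary}
\begin{proof}
The second part is a union bound. If $\cR_\infty(\ell)=0$, Section \ref{sec:alg} provides schemes with $\mE f(Z)\geq\ell-\epsilon$ and with $K_x,K_z$ as small as we wish. Write $(H_j)$ as the increasing triangular transform of independent standard normals $(H_j^0)$, given the seed. Talagrand's inequality \cite{Tal96}, applied one coordinate at a time, gives $\sum_j\mE(H_j-H_j^0)^2\leq2K_x$. Do the same for $(\Gamma_j)$. As functions of $H^0$ and $\Gamma^0$, the same $V_j$ and $U_j$ form schemes of zero cost, so that $\mathbb Q=\mP$. The output (\ref{eq:row}) changes by at most $\sqrt{2K_z}+\sqrt{2K_x/\alpha}$ in $L^2$.
\end{proof}

The choices $f(z)=-(\kappa_0-z)_+$ and $f(z)=-(|z|-\kappa_0)_+$ give the asymmetric and symmetric perceptrons with margin $\kappa_0$. For them $\cR_\infty(0-)$ is the exact exponent of finding solutions with vanishing average violation, and an upper bound for exact solutions.

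\section{Local entropy and the exact number of restarts}
\label{sec:balance}

The probability in Theorem \ref{thm:exact} is averaged over $G$, so it could be carried by rare instances. We now treat a model in which we can show that it is not. Assume
\begin{equation}\label{eq:regime}
L\triangleq\log(n/m)\to\infty,\qquad L=o(\sqrt m),
\end{equation}
fix $\theta>0$, and call $x\in\cX$ a \emph{solution} if $\|Gx\|^2\leq\theta m^2/(2Ln)$. We write w.h.p. for ``with probability tending to one''.

\subsection{Evaluating the functional}
\label{sec:eval}

Let $\theta<1$ and $b=\sqrt{L/2}+4$. Set
\begin{equation*}
D(p)=\inf_{\zeta\geq1}\Big(\zeta p+\frac{b^2}{\zeta}\Big)=\begin{cases}2b\sqrt p,&p\leq b^2,\\ p+b^2,&p\geq b^2,\end{cases}\qquad\quad\varepsilon=e^{-2(b-3)^2}.
\end{equation*}
Note that $D'\geq1$ and $nb\varepsilon=o(m)$.

\step{The column term}

We show that if $0=p_0\leq\dots\leq p_r$, $e_j^2=p_j-p_{j-1}$, and $\mu_j+e_j^2=D(p_j)-D(p_{j-1})$, then
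\begin{equation}\label{eq:colbound}
\Psi(|\cdot|;(0,e),\mu)\leq\tfrac12D(p_r)+b\varepsilon .
\end{equation}
For $y\geq0$ let $\vartheta(y)=\int_0^y\max(b-2-t/2,1)dt$, $T=\tanh\vartheta$, and $\phi(y)=y+\int_y^\infty(1-T)$. Extend $\phi$ to an even $C^2$ function. Since $\vartheta'\geq1$, we have $\int_y^\infty(1-T)\leq1-T(y)$ and $y(1-T)\leq1$. Writing $y(1-T)=\frac y2(1-T^2)+\frac y2(1-T)^2$, we obtain
\begin{equation*}
\phi-y\phi'+\phi''+b\big((\phi')^2-1\big)\leq(1-T^2)\Big(\frac y2+\frac32+\vartheta'-b\Big)\leq\varepsilon .
\end{equation*}
Indeed, the last bracket is negative for $y\leq y_0=2(b-3)$. For $y>y_0$ it is at most $(y-y_0)/2$, and there $1-T^2\leq4\varepsilon e^{-2(y-y_0)}$.

Define $\Phi(p,a)=\sqrt p\,\phi(a/\sqrt p)+\varepsilon(b-\sqrt p)$ for $0<p<b^2$, with $\Phi(0,a)=|a|+b\varepsilon$, and $\Phi(p,a)=\log(2\cosh a)$ for $p\geq b^2$. Then $\Phi\geq|a|$. The jump at $p=b^2$ is downward, because $T(y)\leq\tanh(by)$. On both time intervals
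\begin{equation*}
\partial_p\Phi+\tfrac12\partial_a^2\Phi+\tfrac12D'(p)\big((\partial_a\Phi)^2-1\big)\leq0 .
\end{equation*}
Fix $a$ and $w$. Let $W$ be a Brownian motion started from zero at time $p_{j-1}$, and let $\Delta=D(p)-D(p_{j-1})$. By It\^o's formula and $D'\geq1$, the process $\exp(\Phi(p,a+\Delta w+W)-wW-\frac\Delta2(w^2+1))$ is a supermartingale. The equality in (\ref{eq:one}) then gives
\begin{equation*}
\cM_{\mu_j}\cL_{e_j}\Phi(p_j,\cdot)\leq\Phi(p_{j-1},\cdot)+\tfrac12\big(D(p_j)-D(p_{j-1})\big),
\end{equation*}
and (\ref{eq:colbound}) follows by iteration.

\step{The row term and the total}

Let $\varrho=m/(4nb^2)$, $\delta=\sqrt{\varrho m}/L$, and $R=3\sqrt n$. Then $\log(R/\delta)=O(L)$, and $\cT_{3\delta}$ is a ball of squared radius $\theta'\varrho m$ with $\theta'\to\theta$. Let $s=2(1-\sqrt{1-\theta})$, and let $S$ solve $S(0)=s$, $S'=\max(1,S/2)$.

Given any schedule, put $t_j=(1-q_j)/\varrho$. In (\ref{eq:psi}) choose
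\begin{equation*}
U(z)=\frac{\theta'\varrho m-\|z\|^2}{2s\varrho},\qquad\chi_j=\varrho\big(S(t_j)-s\big),\qquad e_j=\frac{d_j}{\chi_j},\qquad\mu_j+e_j^2=n\big(D(p_j)-D(p_{j-1})\big),
\end{equation*}
where $p_j=n^{-1}\sum_{i\leq j}e_i^2$. The resulting $\nu$ and $\mu$ are nonnegative because $S'\geq1$ and $D'\geq1$.

On the function $-\|z\|^2/(2v)$, the operator $\cM_\nu$ replaces $v$ by $v+\nu$. The operator $\cL_\sigma$ replaces $v$ by $v+\sigma^2$ and adds $-\frac m2\log(1+\sigma^2/v)$. Using $S'\geq1$ again,
\begin{equation*}
\frac{\Psi(U;c,\nu)}{m}=\frac{\theta'}{2s}-\frac12\sum_{j=1}^{r+1}\log\Big(1+\frac{t_{j-1}-t_j}{S(t_j)}\Big)\leq\frac{\theta'}{2s}-\int_0^{1/\varrho}\frac{dt}{2S(t)} .
\end{equation*}
Let $p(t)=p_j$ on $(t_{j+1},t_j)$. Summation by parts, (\ref{eq:colbound}), and the definition of $D$ give
\begin{equation*}
\Psi(\phi_\cX;(0,e),\mu)+\Theta\leq nb\varepsilon+\frac{n\varrho}{2}\int_0^{1/\varrho}\big(D(p(t))-S'(t)p(t)\big)dt\leq o(m)+m\int_0^{1/\varrho}\frac{dt}{8S'(t)} .
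\end{equation*}
Neither bound depends on the schedule or on $r$. Adding them,
\begin{equation}\label{eq:psibound}
\frac{\psi_r(\cX,\cT_{3\delta})}{m}\leq\frac{\theta}{2s}-\frac s8+\frac12\log\frac s2+o(1)=-I(\theta)+o(1).
\end{equation}

\subsection{Greedy descent with random restarts}
\label{sec:greedy}

We track $z=\sqrt{2Ln/m}\,Gx$, so that solutions have $\|z\|^2\leq\theta m$. We start with all signs positive and flip each sign at most once.

Split the columns of $G$ into two halves. In each half, subtract the mean of that half from every column, and add an independent copy of this mean drawn by the algorithm. The resulting vectors $a_i$ are independent standard normal vectors, and they are independent of the two true means. Products with the matrix $(a_i)$ can be computed from products with $G$. When a set $F$ is flipped we update
\begin{equation*}
z\leftarrow z-\Delta_F,\qquad \Delta_F\triangleq\sqrt{8L/m}\sum_{i\in F}a_i .
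\end{equation*}
W.h.p. this differs from the true update by $O(|F|\sqrt{L/n})$ in norm, for all $F$.

Each step uses a fresh block of at least $n/(3L)$ columns. The \emph{alignment} of column $i$ with $z$ is $a_i^Tz/\|z\|$. For fixed $|\beta|<1$, let $W_\beta(z)$ be the set of columns in the block with alignment in $[\beta\sqrt{2L},\beta\sqrt{2L}+1]$. If $z$ is independent of the block, a binomial tail bound shows that, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:window}
|W_\beta(z)|=me^{(1-\beta^2+o(1))L}.
\end{equation}
The components of the $a_i$ orthogonal to $z$ are independent of the alignments. Suppose that $F\subset W_\beta(z)$ is chosen independently of these components and has size $k=\lfloor\tau m/(8L)\rfloor$. If $\|z\|^2/m\to\rho$, then in probability
\begin{equation}\label{eq:move}
\|z\pm\Delta_F\|^2/m\to(\sqrt\rho\pm\tau\beta/2)^2+\tau .
\end{equation}

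\step{Coarse reduction}

Initially $\|z\|\leq2\sqrt{Ln}$ w.h.p. Cut the first half into $\lceil L\rceil$ blocks. In each of them flip the first $\lfloor\|z\|\sqrt m/(2L)\rfloor$ members of $W_{1/2}(z)$, of which there are enough by (\ref{eq:window}). The component along the old $z$ becomes $o(\|z\|+1)$. The orthogonal component is at most $4(\|z\|\sqrt m)^{1/2}$, except with probability exponentially small in $m$. The new norm is therefore at most $\|z\|/2+20\sqrt m$.

After the last of these blocks $\|z\|\leq41\sqrt m$, and $O(\sqrt{mn/L})$ signs have been flipped. The true state $z^0$ thus has $\|z^0\|\leq C_0\sqrt m$ w.h.p., with $C_0$ an absolute constant. It is independent of the $a_i$ in the second half, and we continue from it.

If $\theta>1$, take $\beta$ close to one and $\tau$ small. By (\ref{eq:move}) with the minus sign, boundedly many further steps reach a solution w.h.p. In the rest of this subsection $\theta<1$.

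\step{The randomized run}

Choose $\bar\rho$ large, then $\eta$ small, and then $\tau$ small. Define
\begin{equation*}
\beta_*(\rho)=-\frac{1-\sqrt{1-\rho}}{\sqrt\rho}\quad(\rho\leq1),\qquad\beta_*(\rho)=1-\frac{2}{\sqrt\rho}\quad(\rho\geq1).
\end{equation*}
Then $-1\leq\beta_*<1$, $1+\beta_*\sqrt\rho\geq0$, and $\beta_*+2/\sqrt\rho\geq1$. Put
\begin{equation*}
\rho_0=(\sqrt\theta-2/\bar\rho)^2,\qquad\beta_j=\beta_*(\rho_j)+\eta,\qquad\rho_{j+1}=(\sqrt{\rho_j}+\tau\beta_j/2)^2+\tau .
\end{equation*}
The increments are at least $\tau\eta\sqrt{\rho_0}$, so there is a first $J$ with $\rho_J\geq\bar\rho$. For $j<J$ we have $|\beta_j|<1$. Cut the second half into $J+1$ equal blocks. A run consists of the following.

\begin{itemize}
\item \emph{Random start.} Flip a uniformly random set of $k_0=\lfloor\rho_Jm/(8L)\rfloor$ columns of the first block. Add to the tracked state a uniform point of the centered ball of radius $\sqrt m/\bar\rho$.
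\item \emph{Greedy steps.} In each of the other $J$ blocks, flip a set of size $k=\lfloor\tau m/(8L)\rfloor$. Choose it uniformly among those having at most $k/\sqrt L$ members outside the $m$ columns best aligned with the current state.
\end{itemize}
The number of choices in a greedy step is at most $(em/k)^k(en\sqrt L/k)^{k/\sqrt L}=e^{o(m)}$. If the tracked state ends with $\|z\|^2\leq\rho_0m$, then the true state is a solution.

Let $f_j$ be the density of the tracked state when $j$ greedy steps remain, conditionally on $G$ and the $a_i$. We prove by downward induction that, for every deterministic sequence $z$ with $\|z\|^2/m\to\rho_j$, w.h.p.
\begin{equation}\label{eq:ind}
\frac{\log f_j(z)}{m}\geq-\frac12\log(2\pi e\rho_J)-\frac{C}{\sqrt{\bar\rho}}+\frac\tau8\sum_{i=j}^{J-1}(1-\beta_i^2)-o(1),
\end{equation}
with $C$ absolute. By passing to subsequences, this extends to random $z$ independent of $f_j$ for which $\|z\|^2/m\to\rho_j$ in probability.

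\step{The case $j=J$}

Condition on $z^0$. Let $\mathcal B$ be the ball with center $z^0-z$ and radius $(1-1/\bar\rho)\sqrt m/\bar\rho$. Let $Q$ be the fraction of $k_0$-sets $F$ in the block with $\Delta_F\in\mathcal B$. Each $\Delta_F$ has independent normal entries of variance $\rho_J+o(1)$, so for large $\bar\rho$
\begin{equation*}
\pi_0\triangleq\mE Q\geq\mathrm{vol}(\mathcal B)(2\pi e\rho_J)^{-m/2}e^{-Cm/\sqrt{\bar\rho}}\geq\bar\rho^{-2m}.
\end{equation*}
By hypercontractivity \cite{Nelson73}, two standard Gaussian vectors with correlation $t\in[0,1]$ both lie in a set of measure $\pi_0$ with probability at most $\pi_0^{2/(1+t)}\leq\pi_0^{2-2t}$. For $\Delta_F$ and $\Delta_{F'}$ the correlation is $|F\cap F'|/k_0$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite{Hoeff63}. With $n_0$ the size of the block, this gives
\begin{equation*}
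\frac{\mE Q^2}{\pi_0^2}\leq\Big(1+\frac{k_0}{n_0}\pi_0^{-2/k_0}\Big)^{k_0}=e^{o(m)},
\end{equation*}
since $k_0/n_0=O(e^{-L})$ and $\pi_0^{-2/k_0}\leq e^{L/2}$ for large $\bar\rho$. By the Paley--Zygmund inequality, $\mP(Q\geq\pi_0/2)\geq e^{-o(m)}$.

By Gaussian concentration, the block is then w.h.p. within Frobenius distance $o(\sqrt m)$ of a block with $Q\geq\pi_0/2$. Such a change moves every $\Delta_F$ by $o(\sqrt m)$. So w.h.p. at least a fraction $\pi_0/2$ of the sets $F$ have $\|z^0-\Delta_F-z\|\leq\sqrt m/\bar\rho$. Dividing by the volume of a ball of this radius gives (\ref{eq:ind}) for $j=J$.

\step{From $j+1$ to $j$}

We count the ways of arriving at $z$. If $\pi(F\mid z')$ is the probability that the greedy step chooses $F$ in state $z'$, then
\begin{equation}\label{eq:rev}
f_j(z)=\sum_Ff_{j+1}(z+\Delta_F)\,\pi(F\mid z+\Delta_F).
\end{equation}
Let $F$ be a uniformly random $k$-subset of $W_{\beta_j}(z)$ and let $z'=z+\Delta_F$. This vector is independent of $f_{j+1}$, and $\|z'\|^2/m\to\rho_{j+1}$ by (\ref{eq:move}). Thus the induction hypothesis applies to $z'$.

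We next check that the greedy step at $z'$ may choose $F$. Let $a_i^\perp$ be the component of $a_i$ orthogonal to $z$. For $i\in F$,
\begin{equation*}
\frac{a_i^Tz'}{\sqrt{2Lm}}=\beta_j\Big(\sqrt{\rho_j}+\frac{\tau\beta_j}{2}\Big)+\frac2m(a_i^\perp)^T\sum_{l\in F}a_l^\perp+o(1).
\end{equation*}
The middle term differs from $2$ by $O(L^{-1/2})$ in $L^2$. Also $\beta_j+2/\sqrt{\rho_j}\geq1+\eta$. For small $\tau$, Chebyshev's and Markov's inequalities show that w.h.p. all but $k/\sqrt L$ members of $F$ have alignment with $z'$ at least $(1+\eta/3)\sqrt{2L}$.

On the other hand, by a union bound over at most $e^{m(L+1)}$ choices, w.h.p. every $m$ of the $a_i$ form a matrix of norm at most $2\sqrt m+\sqrt{2m(L+2)}$. Hence no direction has $m$ columns with alignment that large. The above members of $F$ are therefore among the best $m$, and $\pi(F\mid z')\geq e^{-o(m)}$.

It follows that w.h.p. at least half of the $k$-subsets of $W_{\beta_j}(z)$ satisfy both bounds. By (\ref{eq:window}) there are $e^{m(\tau(1-\beta_j^2)/8+o(1))}$ such subsets. Substituting in (\ref{eq:rev}) completes the induction.

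\subsection{The resulting exponent}

\begin{theorem}\label{thm:balance}
Assume (\ref{eq:regime}) and let $I(\theta)$ be as in (\ref{eq:I}).
\begin{enumerate}
\item[(i)] If $\theta>1$, a polynomial time algorithm with $O(L)$ rounds finds a solution w.h.p.
\item[(ii)] If $0<\theta<1$ and $r=o(m/L)$, every $r$-round algorithm finds a solution with probability at most $e^{-(I(\theta)-o(1))m}$. Hence, for $\epsilon>0$, any $e^{(I(\theta)-\epsilon)m}$ such algorithms chosen independently of $G$ w.h.p. all fail.
\item[(iii)] If $0<\theta<1$ and $\epsilon>0$, there is a randomized polynomial time algorithm with $O(L)$ rounds such that $\lceil e^{(I(\theta)+\epsilon)m}\rceil$ independent runs on the same $G$ w.h.p. find a solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) was shown in Section \ref{sec:greedy}. Part (ii) follows from Theorem \ref{thm:upper}, (\ref{eq:psibound}), and $\log(R/\delta)=O(L)$.

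For (iii), apply (\ref{eq:ind}) with $j=0$ to a uniform point of the ball $\|z\|^2\leq\rho_0m$. By Fubini's theorem, w.h.p. the bound holds on half of this ball, whose volume is $(2\pi e\rho_0)^{m/2}e^{o(m)}$. The conditional success probability of a run therefore has exponent at least
\begin{equation*}
\frac12\log\frac{\rho_0}{\rho_J}+\frac\tau8\sum_{j<J}(1-\beta_j^2)-\frac{C}{\sqrt{\bar\rho}}\quad\xrightarrow[\tau\to0]{}\quad\int_{\rho_0}^{\bar\rho}\Big(\frac{1-\beta^2}{8(1+\beta\sqrt\rho)}-\frac1{2\rho}\Big)d\rho-\frac{C}{\sqrt{\bar\rho}},
\end{equation*}
where $\beta=\beta_*(\rho)+\eta$. At $\eta=0$ the integrand is zero for $\rho>1$ and equals $-(1+\sqrt{1-\rho})/(4\rho)$ for $\rho<1$. Let $\eta\to0$, using Fatou's lemma, and then let $\bar\rho\to\infty$. The lower bound tends to
\begin{equation*}
-\int_\theta^1\frac{1+\sqrt{1-\rho}}{4\rho}\,d\rho=-I(\theta).
\end{equation*}
Averaging over the two means drawn by the algorithm costs at most a factor of two, w.h.p. over $G$. For suitable parameters a run thus succeeds with probability at least $e^{-(I(\theta)+\epsilon/2)m}$ given $G$, w.h.p. This proves (iii).
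\end{proof}

Part (ii) also covers an algorithm that first receives one of $e^{(I(\theta)-\epsilon)m}$ hints, chosen with full knowledge of $G$. Restarted greedy descent is therefore optimal among such algorithms too.

We finally compare with the LE. In the manner of \cite{BAKZ24}, take a reference $\bar x$ with the best possible margin, that is, condition on $G\bar x=0$. Let $e^{m(\Sigma_\theta(\tau)+o(1))}$ be the expected number of solutions at Hamming distance $\lfloor\tau m/(8L)\rfloor$ from $\bar x$.

\begin{corollary}\label{cor:LE}
The function $\Sigma_\theta$ is increasing if and only if $\theta\geq1$. For $\theta<1$ it has exactly one local minimum on $(0,\infty)$, at $\tau_\theta=2(1+\sqrt{1-\theta})$. With $\tau_1=2$, the optimal restart exponent is
\begin{equation*}
I(\theta)=\Sigma_1(\tau_1)-\Sigma_\theta(\tau_\theta).
\end{equation*}
\end{corollary}
\begin{proof}
There are $e^{m(\tau/8+o(1))}$ points at this distance. For each of them $z$ has independent centered normal entries of variance $\tau+o(1)$. Hence $\Sigma_\theta(\tau)=\tau/8$ for $\tau\leq\theta$, and
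\begin{equation*}
\Sigma_\theta(\tau)=\frac\tau8+\frac12\Big(\log\frac\theta\tau+1-\frac\theta\tau\Big),\qquad\Sigma_\theta'(\tau)=\frac{\tau^2-4\tau+4\theta}{8\tau^2},\qquad\tau>\theta .
\end{equation*}
The first two claims follow from the sign of the quadratic. Substitution gives $\Sigma_\theta(\tau_\theta)=\frac12\log(e/2)-I(\theta)$, and $I(1)=0$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

Iterating the reference sum of \cite{Sto25} produces a functional that measures computational gaps. It bounds the success probability of matrix-vector algorithms for arbitrary blirps, and for binary perceptrons it gives the exact exponent at every density. For vector balancing at low load it also gives the exact number of restarts, for every $\theta\in(0,1)$. In that model the first moment local entropy determines both where hardness begins and how fast it grows.

Two limitations should be kept in mind. The lower bounds concern runs that each make a sublinear number of products, and they do not apply to algorithms that read the whole matrix. Also, at fixed density Theorem \ref{thm:exact} gives only a lower bound on the number of restarts for a typical instance. Whether that bound is attained there remains open.

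\end{document}
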